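# THE EXACT BANDWIDTH THRESHOLD FOR THE VARIABLE FACTOR OF A BANDED KRONECKER PRECISION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider $n$ independent centred Gaussian matrices of $K\ge2$ variables at $J$ time points, with precision matrix $R^{-1}\otimes W^{-1}$. The temporal factor $R^{-1}$ has bandwidth at most a known $d$, and nothing else is assumed about either factor. For fixed $n$ and $K$, we prove that $W$ can be estimated up to scale, uniformly consistently as $J\to\infty$, if and only if $d\le(n-1)K$. In this range the rate is $J^{-1/2}$, and we give an exact formula for the asymptotic minimax risk. When $d\le\lfloor n/2\rfloor(K-1)/4-2$, this risk is within an absolute factor of the risk with $R$ known. In high dimensions, a polynomial-time estimator attains the known-$R$ relative spectral rate $\{K/(nJ)\}^{1/2}$, provided that $n\ge2$, $d+\log(nJ)\lesssim K\lesssim nJ$, and $nJ$ exceeds a fixed power of $d+2$. No eigenvalue conditions are used.

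*Key words and phrases:* Angular Gaussian distribution; Banded precision matrix; Incidental parameters; Kronecker product; Minimax risk.

## 1. Introduction

Longitudinal studies in imaging and finance often follow many variables on a few subjects for a long time. A common model takes the covariance of each $K\times J$ data matrix to be $R\otimes W$, where $R$ describes time and $W$ describes the variables. If $R$ were known, $n$ subjects would supply $nJ$ independent observations on $W$. In practice $R$ is unknown, and its number of parameters grows with the length of the series. We ask how much temporal dependence the model can absorb before those observations are lost.

One line of work controls $R$ through its eigenvalues. Leng and Tang (2012), Zhou (2014) and Lyu et al. (2020) estimate sparse factors under such conditions. Liang et al. (in press), our starting point, take $R^{-1}$ to be banded, with the row-specific bandwidths of Yu and Bien (2017), and $W^{-1}$ to be sparse. They obtain rates for a local minimizer of a biconvex criterion, assuming bounded bandwidths and bounded eigenvalues for both factors. Zhan and Katzfuss (2026) study related products of sparse inverse Cholesky factors. Bounded eigenvalues exclude even a random walk. They also hide the role of the band, because under them the average of $Y_iY_i^T$ already estimates $W$ at rate $J^{-1/2}$, whatever the bandwidth.

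A second line removes the eigenvalue conditions but imposes no structure. Franks et al. (2026) analyse the maximum likelihood estimator when $n$ exceeds $\max(K/J,J/K)$ by logarithmic factors, and He and Cheng (2026) remove the logarithms from this requirement. Franks et al. also show that, for arbitrary $R$, the relative spectral error for $W$ cannot be of smaller order than $[K/\{n\min(J,nK)\}]^{1/2}$. Without structure, therefore, time points beyond $nK$ do not improve the rate.

We determine what bandedness alone provides.

1. For fixed $n$ and $K$, uniformly consistent estimation of an unrestricted $W$ is possible exactly when $d\le(n-1)K$ (Theorem 1). One subject tolerates no dependence at all, while two tolerate $K$ arbitrary time-varying lags.
2. In this range we identify the exact asymptotic minimax risk (Theorem 2). Its least favourable temporal factors are perturbed seasonal random walks.
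3. With two or more subjects and $d+\log(nJ)\lesssim K$, the known-$R$ accuracy is attained in polynomial time once $nJ$ exceeds a fixed power of $d+2$ (Theorem 3). There is no upper restriction such as $J\lesssim nK$.

Several ingredients are borrowed. Removing incidental parameters (Neyman and Scott, 1948) by error contrasts and sequential conditioning follows Patterson and Thompson (1971) and Cox (1975). Removing a scale by passing to directions follows Tyler (1987), and Soloveychik and Wiesel (2014) treat that model under convex constraints. Our lower bounds use nearly invariant priors, as in the Hunt–Stein theorem. The global search uses the regret argument of Zinkevich (2003), and our initial basis is analysed much as Sankar et al. (2006) analyse Gaussian elimination.

Section 2 describes the model and two algorithms, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Materials that follow.

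## 2. Model and Estimation

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $A^\circ$ for the traceless part of a square matrix $A$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.1 Model setup

Let $Y_1,\dots,Y_n\in\mathbb R^{K\times J}$ be independent, with $\mathrm{vec}(Y_i)\sim N(0,R\otimes W)$. Let $\mathcal R_J(d)$ be the set of positive definite $R$ with $(R^{-1})_{st}=0$ for $|s-t|>d$. Equivalently, $R^{-1}=L^TL$, where $L$ is lower triangular and its row bandwidths are at most $d$.

Stack the $t$th columns of the $Y_i$ into $y_t\in\mathbb R^{nK}$, and let $\mathcal F_t$ be the history up to time $t$. The rows of $L$ give, for $t>d$,
$$
y_t=X_t\phi_t+\sigma_t\xi_t,\qquad X_t=(y_{t-1},\dots,y_{t-d}),\qquad \xi_t\sim N(0,I_n\otimes W),\tag{2.1}
$$
with $\xi_t$ independent of $\mathcal F_{t-1}$. The parameters $\phi_t\in\mathbb R^d$ and $\sigma_t>0$ vary freely with $t$.

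Since $W$ is identified only up to scale, we use the loss
$$
D(A,W)=\min_{c>0}\|\log(cW^{-1/2}AW^{-1/2})\|_F .
$$
This is a metric on positive definite matrices modulo scale. It is unchanged by a common change of basis and by inverting both arguments, so it is also the loss for $W^{-1}$.

### 2.2 Estimation

Suppose $d\le(n-1)K$, and put $q=nK-d\ge K$. For an $nK\times q$ matrix $V$ with orthonormal columns and a symmetric $K\times K$ matrix $\Delta$, define
$$
\mathcal S_V(\Delta)=V^T(I_n\otimes\Delta)V,\qquad \gamma(V)=\min_{\|\Delta\|_F=1}\|\mathcal S_V(\Delta)\|_F .
$$
For traceless $\Delta$, put $\mathcal T_V(\Delta)=\mathcal S_V(\Delta)^\circ$. Because $\mathcal S_V(I)=I$, we have $\|\mathcal T_V\Delta\|_F\ge\gamma(V)\|\Delta\|_F$.

Let $A$ be a working value of $W$, determined by $\mathcal F_{t-1}$. Choose $U_t\in\mathbb R^{nK\times q}$ with $U_t^TX_t=0$ and $U_t^T(I_n\otimes A)U_t=I_q$, and set
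$$
V_t(A)=(I_n\otimes A^{1/2})U_t,\qquad \gamma_t(A)=\gamma\{V_t(A)\},\qquad e_t=U_t^Ty_t/|U_t^Ty_t| .
$$
Given $\mathcal F_{t-1}$, the vector $e_t$ is the direction of a $N(0,\Lambda_t)$ vector, where
$$
\Lambda_t=U_t^T(I_n\otimes W)U_t=\mathcal S_{V_t(A)}(A^{-1/2}WA^{-1/2}).\tag{2.2}
$$
This law does not involve $\phi_t$ or $\sigma_t$. Its score at $A$ is proportional to
$$
G_t=\sum_{i=1}^nU_{ti}(e_te_t^T-I_q/q)U_{ti}^T,
$$
where $U_{ti}$ is the $i$th $K\times q$ block of $U_t$. The likelihood is not concave. We show, however, that the expected score never points away from $W$, which makes a global search possible.

**Algorithm 1** (long series). *Input:* $d$, $\kappa>1$, $g>0$.

*Step 1.* Let $Y_i^{[K]}$ be the first $K$ columns of $Y_i$. For $k=1,\dots,K$, choose a nonzero $a_k\in\mathbb R^K$, supported on its first $k$ coordinates, such that the first $k-1$ entries of $Y_2^{[K]}a_k$ vanish. If $d=0$, let $a_k$ be the $k$th coordinate vector instead. Let the $k$th column of $F$ be $Y_1^{[K]}a_k$ divided by its first entry. Replace each $Y_i$ by $F^{-1}Y_i$, and move to time $\max(K,d)+1$.

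*Step 2.* Start from $A=I$ and run through the next $\ell$ time points. Retain $t$ if $\gamma_t(I)\ge g/\kappa$. At each retained time, record $A$, and replace it by the Frobenius projection of $A+\eta G_t$ onto $\{A:I/\kappa\preceq A\preceq I\}$, where $\eta=(K/\ell)^{1/2}/(2\kappa)$. At the end, let $A$ be one of the recorded values, chosen uniformly at random.

*Step 3.* Hold $A$ fixed over a new block of time points, and retain $t$ if $\gamma_t(A)\ge g$. With $\mathcal T_t=\mathcal T_{V_t(A)}$, let $\bar H$ be the average over retained times of
$$
H_t=(q+2)(\mathcal T_t^*\mathcal T_t)^{-1}\mathcal T_t^*(e_te_t^T-I_q/q).
$$
Replace $A$ by $A^{1/2}\exp(\bar H)A^{1/2}$.

*Output.* Take $\ell=\lfloor J^{3/4}\rfloor$. Run Step 3 on the next $\ell$ time points, and again on all remaining ones. Return $FAF^T$. A step that retains no time leaves $A$ unchanged.

When $K$ is large, we use an explicit moment identity. Let $n\ge2$, $m=\lfloor n/2\rfloor$ and $N=mJ$. Join subjects $1,\dots,m$ end to end, and do the same with subjects $m+1,\dots,2m$. This gives two independent series $y_{1t},y_{2t}\in\mathbb R^K$ of length $N$. Their temporal factor is $I_m\otimes R\in\mathcal R_N(d)$, and we denote their lag matrices by $X_{1t}$ and $X_{2t}$.

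Let a bar denote the first $k$ rows, and let $A$ be a working covariance for the first $k$ variables. With $Q_t=(\bar X_{1t},\bar X_{2t})$, put
$$
B_t=A^{-1}Q_t(Q_t^TA^{-1}Q_t)^{-1}\binom{0}{I_d},\qquad
\Pi_t=A^{-1}-A^{-1}Q_t(Q_t^TA^{-1}Q_t)^{-1}Q_t^TA^{-1}.
$$
Then $B_t^T\bar X_{1t}=0$ and $B_t^T\bar X_{2t}=I_d$. Hence neither
$$
r_t=y_{1t}-X_{1t}B_t^T\bar y_{2t}\qquad\text{nor}\qquad\tilde r_t=X_{1t}B_t^T\bar y_{1t}
$$
involves $\phi_t$. The error that estimating $\phi_t$ adds to $r_t$ has the same conditional covariance as $\tilde r_t$. Thus $E(r_tr_t^T-\tilde r_t\tilde r_t^T\mid\mathcal F_{t-1})=\sigma_t^2W$. For a block of time points, we define
$$
\hat S=\sum_t\frac{k\,(r_tr_t^T-\tilde r_t\tilde r_t^T)}{\bar y_{2t}^T\Pi_t\bar y_{2t}} .\tag{2.3}
$$

**Algorithm 2** (many variables). *Input:* $d$, $\delta$. With absolute constants $C_0,C_1,C_2$ fixed in the proofs, put
$$
k_0=\lceil C_0\{d+\log(N/\delta)\}\rceil,\quad \ell_j=2^jC_1k_0,\quad k_*=\min\{K,\lfloor N/(8C_1)\rfloor\},\quad k_j=\min(2^jk_0,k_*).
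$$

*Step 1.* Apply Steps 1 and 2 of Algorithm 1 to the first $k_0$ variables of the two series, with $\ell=\lfloor N/8\rfloor$, $g=1/73$ and $\kappa=(8k_0/\delta)^{C_2}$. Let $A$ be the result in the original basis.

*Step 2.* For $j=1,2,\dots$ while $\ell_j\le N/4$, compute (2.3) with $k=k_{j-1}$ on the next $\ell_j$ time points. Replace $A$ by the leading $k_j\times k_j$ block of $\hat S$, or by $I$ if that block is not positive definite.

*Output.* Return (2.3), computed with the final $A$ on all remaining time points.

## 3. Statistical Properties

We use the following conditions.

**(C1)** The model of Section 2.1 holds with $K\ge2$, an arbitrary positive definite $W$, and an arbitrary $R\in\mathcal R_J(d)$. The bound $d$ is known.

**(C2)** The integers $n\ge1$, $K$ and $d\ge0$ are fixed.

**(C3)** $n\ge2$, $0<\delta\le1/2$, $K\ge C\{d+\log(N/\delta)\}$ and $N\ge\{(d+2)/\delta\}^C$, where $N=\lfloor n/2\rfloor J$ and $C$ is a sufficiently large absolute constant.

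Below, infima are over all estimators, including randomized ones, and suprema are over all $(W,R)$ allowed by (C1).

### 3.1 The bandwidth threshold

Let $\mathfrak p_J(\varepsilon)=\inf_{\hat W}\sup_{W,R}\mathrm{pr}\{D(\hat W,W)>\varepsilon\}$.

**Theorem 1.** *Assume (C1) and (C2).*

*(a) If $d\le(n-1)K$, then $\lim_{M\to\infty}\limsup_{J\to\infty}\mathfrak p_J(MJ^{-1/2})=0$.*

*(b) If $d>(n-1)K$, there is a constant $C_{n,K}$ such that $\mathfrak p_J(\varepsilon)\ge1-C_{n,K}\varepsilon$ for all $J$ and all $\varepsilon>0$. This remains true when $W$ is restricted to $\|W-I\|_F\le1/2$.*

Regressing each variable on its own lags across subjects leaves residuals only when $d\le n-1$. The true limit is $K$ times larger. Since $d$ is only an upper bound, running Algorithm 1 with $d=(n-1)K$ covers every bandwidth for which uniform consistency is possible.

### 3.2 Exact minimax risk

Let $\mathfrak r_J(M)=\inf_{\hat W}\sup_{W,R}E\min\{M,J\,D(\hat W,W)^2\}$. For $V$ uniformly distributed among the $nK\times q$ matrices with orthonormal columns, define
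$$
v(V)=\frac{2(q+2)}q\,\mathrm{tr}\{(\mathcal T_V^*\mathcal T_V)^{-1}\},\qquad \mathfrak c=E\,v(V)\in(0,\infty].
$$
When $R$ is known, the classical value of the limiting risk is $\mathfrak c_0=(K-1)(K+2)/n$.

**Theorem 2.** *Assume (C1), (C2) and $d\le(n-1)K$. Then*
$$
\lim_{M\to\infty}\liminf_{J\to\infty}\mathfrak r_J(M)=\lim_{M\to\infty}\limsup_{J\to\infty}\mathfrak r_J(M)=\mathfrak c .
$$
*Moreover,*
$$
\frac{\mathfrak c}{\mathfrak c_0}\ge\frac{(nK-1)(nK+2)}{q(q-1)},\tag{3.1}
$$
*with equality when $d=0$. If $4d+8\le\lfloor n/2\rfloor(K-1)$, then $\mathfrak c\le300\,\mathfrak c_0$.*

Thus not knowing $R$ costs a factor of at least $\{1-d/(nK)\}^{-2}$. For $n\ge2$ and large $nK$, it costs at most a constant up to bandwidths proportional to $nK$. Algorithm 1 approaches the value $\mathfrak c$ as $\kappa\to\infty$ and $g\to0$.

### 3.3 High-dimensional rates

**Theorem 3.** *Assume (C1) and (C3), and let $\hat S$ be the output of Algorithm 2, which uses polynomially many standard matrix operations. There are a random scalar $s>0$ and an event $\mathcal E$ of probability at least $1-\delta$ such that, for every fixed $u\ne0$ and $1\le x\le N/C$,*
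$$
\mathrm{pr}\Big\{\mathcal E,\ \Big|\frac{u^T\hat Su}{s\,u^TWu}-1\Big|>C\Big(\frac xN\Big)^{1/2}\Big\}\le3e^{-x}.\tag{3.2}
$$
*Consequently, each of the following holds with probability at least $1-2\delta$.*

*(a) If $N\ge CK$, then $\|s^{-1}W^{-1/2}\hat SW^{-1/2}-I\|\le C\{K/(nJ)\}^{1/2}$.*

*(b) If $N\ge C\log(K/\delta)$, then $|s^{-1}\hat S_{kl}-W_{kl}|\le C\{W_{kk}W_{ll}\log(K/\delta)/(nJ)\}^{1/2}$ for all $k,l$.*

The rate in (a) cannot be improved even when $R=I$ is known (He and Cheng, 2026, Proposition 1). For bounded $d$ and fixed $\delta$, the requirement $nJ\gtrsim K$ is therefore optimal too. Part (b) allows $K\gg nJ$. It is the entrywise bound on which sparse precision estimators such as that of Cai et al. (2011) are based.

## 4. Conclusions

In the Gaussian model, a band of width at most $(n-1)K$ is exactly what makes an unrestricted variable factor uniformly estimable from long series. The estimators need no starting value and no eigenvalue bounds.

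The results have limits. They concern $W$, with $R$ treated as a nuisance. The lower bounds use very ill-conditioned $R$, and known sparsity of $W^{-1}$ may raise the threshold. We have not determined whether $\mathfrak c$ is finite for every $d$ up to the threshold. The constants in Algorithm 2 are not optimized, and we report no numerical study.

## Supplementary Materials

### S1. Three lemmas

Let $\psi(g)=\mathrm{pr}\{\gamma(V)<g\}$ for uniform $V$. Both $\gamma$ and $v$ depend only on the column space of $V$. They are unchanged when $V$ is multiplied by $I_n\otimes O$ with $O$ orthogonal. In particular, $\gamma_t(A)$ is unchanged when the data and $A$ undergo the same change of basis.

**Lemma 1.** *(a) For each $t>d$, the column space of $V_t(W)$ is uniformly distributed. (b) If $q\ge K$, then $\psi(g)\to0$ as $g\to0$. (c) If $aA\preceq A'\preceq bA$, then $\gamma_t(A')\ge(a/b)\gamma_t(A)$.*

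*Proof.* (a) The matrix $(I_n\otimes W^{-1/2})X_t$ has independent Gaussian rows with a common nonsingular covariance. Its column space is therefore uniform, and $V_t(W)$ spans the orthogonal complement.

(b) Injectivity of $\Delta\mapsto Z^T(I_n\otimes\Delta)Z$ is the nonvanishing of a polynomial in $Z\in\mathbb R^{nK\times q}$. It holds when the first $K$ columns of $Z$ are the first $K$ coordinate vectors. Hence it holds almost surely for Gaussian $Z$, and so $\gamma(V)>0$ almost surely.

(c) We have $\gamma_t(A)=\min_\Delta\|U_t^T(I_n\otimes\Delta)U_t\|_F/\|A^{-1/2}\Delta A^{-1/2}\|_F$. Passing to $A'$ multiplies $U_t$ on the right by a matrix whose squared singular values are at least $1/b$. So the numerator is multiplied by at least $1/b$, and the denominator by at most $1/a$. ∎

**Lemma 2.** *Let $e$ be the direction of a $N(0,\Lambda)$ vector in $\mathbb R^q$. Then*
$$
E(e^T\Lambda e)-\mathrm{tr}(\Lambda)/q\ge\frac{\|\Lambda^\circ\|_F^2}{(q+2)\|\Lambda\|}.\tag{S.1}
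$$
*If $\|\Lambda-I\|\le\varepsilon\le1/2$, then*
$$
\|(q+2)\{E(ee^T)-I/q\}-\Lambda^\circ\|\le4\varepsilon^2.\tag{S.2}
$$

*Proof.* Take $\Lambda=\mathrm{diag}(\lambda_j)$, so that $E(ee^T)=\mathrm{diag}(\mu_j)$ with $\sum_j\mu_j=1$. The identity $1/a=\int_0^\infty e^{-sa}ds$ gives
$$
\mu_j=\int_0^\infty\frac{\lambda_j}{1+2s\lambda_j}\prod_l(1+2s\lambda_l)^{-1/2}\,ds .
$$
Hence $\mu_j-\mu_k=(\lambda_j-\lambda_k)c_{jk}$, where
$$
c_{jk}=\int_0^\infty\frac{\prod_l(1+2s\lambda_l)^{-1/2}}{(1+2s\lambda_j)(1+2s\lambda_k)}\,ds\in\Big[\frac1{(q+2)\lambda_{\max}},\frac1{(q+2)\lambda_{\min}}\Big].
$$
The left side of (S.1) equals $(2q)^{-1}\sum_{j,k}(\lambda_j-\lambda_k)^2c_{jk}$, and $\sum_{j,k}(\lambda_j-\lambda_k)^2=2q\|\Lambda^\circ\|_F^2$. This proves (S.1). For (S.2), use $\mu_j-1/q=q^{-1}\sum_k(\lambda_j-\lambda_k)c_{jk}$, together with $|\lambda_j-\lambda_k|\le2\varepsilon$ and $|(q+2)c_{jk}-1|\le2\varepsilon$. ∎

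**Lemma 3.** *Suppose $n\ge2$ or $d=0$. There is an absolute constant $C_2$ such that, for $0<\delta\le1/2$, the condition number of $F^{-1}WF^{-T}$ is at most $(K/\delta)^{C_2}$ with probability at least $1-\delta$.*

*Proof.* Write $Y_i^{[K]}=\Theta Z_i\Gamma$. Here $\Theta$ is lower triangular with $\Theta\Theta^T=W$, $\Gamma$ is upper triangular, and the $Z_i$ are independent standard Gaussian matrices. Let $\alpha_k=\Gamma a_k/|\Gamma a_k|$ and $\mathsf A=(\alpha_1,\dots,\alpha_K)$. Then
$$
F=\Theta_{11}^{-1}\,\Theta Z_1\mathsf AG^{-1},\qquad G=\mathrm{diag}\{(Z_1\alpha_k)_1\}.
$$
So the condition number in question is the square of that of $Z_1\mathsf AG^{-1}$.

If $d=0$, then $\mathsf A=I$. Otherwise, triangularity shows that $\alpha_k$ is supported on its first $k$ coordinates and is annihilated by the first $k-1$ rows of $Z_2$. Thus it is a function of $Z_2$ up to sign, and it is uniform on the unit sphere of $\mathbb R^k$ up to sign.

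Let $w_k^T$ be the combination of the first $k$ rows of $Z_2$, with a coefficient vector of unit length, whose first $k-1$ entries vanish. Then $|w_k|\le\|Z_2\|$, and $|(w_k)_k|$ is distributed as $|N(0,1)|$. Also $w_k^T\alpha_j=0$ for $j\ne k$. Therefore the $k$th row of $\mathsf A^{-1}$ is $w_k^T/\{(w_k)_k(\alpha_k)_k\}$.

Finally, $\|Z_1^{-1}\|_F^2=\sum_k\rho_k^{-2}$, where $\rho_k$ is the distance from the $k$th column of $Z_1$ to the span of the others. Each of $\rho_k$, $|G_{kk}|$ and $|(w_k)_k|$ is distributed as $|N(0,1)|$. By a union bound, these variables and the $|(\alpha_k)_k|$ all exceed $c\delta K^{-3/2}$ with probability at least $1-\delta/2$. By Markov's inequality, each $\|Z_i\|_F$, $i\le2$, is at most $CK\delta^{-1/2}$ with joint probability at least $1-\delta/2$. Since $\|\mathsf A\|\le K^{1/2}$ and $\|G\|\le\|Z_1\|_F$, every factor and its inverse has norm bounded by a power of $K/\delta$. ∎

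### S2. Upper bounds in Theorems 1 and 2

Since $d\le(n-1)K$, Lemma 3 applies. We work in the basis produced by Step 1 and continue to write $W$ for the covariance in that basis. Let $\delta_\kappa$ be the bound from Lemma 3 on the probability that its condition number exceeds $\kappa$. Thus $\delta_\kappa\to0$ as $\kappa\to\infty$.

**Lemma 4.** *The result $A$ of Step 2 satisfies*
$$
\mathrm{pr}\{D(A,W)>\varepsilon\}\le\delta_\kappa+2\psi(g)+\frac{4(q+2)\kappa^8K^{1/2}}{g^2\varepsilon^2\ell^{1/2}} .
$$

*Proof.* Work on the $\mathcal F_K$-measurable event that the condition number is at most $\kappa$. Rescale $W$ so that $I/\kappa\preceq W\preceq I$. Let $A_t$ be the iterate at a retained time $t$.

We have $\langle G_t,A_t\rangle=0$. Also $\|G_t\|_F\le2\kappa$, because $U_t^TU_t\preceq\kappa I$. Since projection is a contraction, one update increases $\|A_t-W\|_F^2$ by at most $-2\eta\langle G_t,W\rangle+4\eta^2\kappa^2$. Summing over retained times gives
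$$
\sum_t\langle G_t,W\rangle\le K/(2\eta)+2\eta\kappa^2\ell=2\kappa(K\ell)^{1/2}.\tag{S.3}
$$

Now $\langle G_t,W\rangle=e_t^T\Lambda_te_t-\mathrm{tr}(\Lambda_t)/q$. The eigenvalues of $P_t=A_t^{-1/2}WA_t^{-1/2}$ lie in $[1/\kappa,\kappa]$. Hence $\|\Lambda_t\|\le\kappa$ and $D(A_t,W)\le\kappa\|P_t^\circ\|_F$. Lemma 1(c) gives $\gamma_t(A_t)\ge g/\kappa^2$, so (2.2) yields $\|\Lambda_t^\circ\|_F\ge gD(A_t,W)/\kappa^3$. By (S.1),
$$
E(\langle G_t,W\rangle\mid\mathcal F_{t-1})\ge\frac{g^2D(A_t,W)^2}{(q+2)\kappa^7}.
$$
Combined with (S.3), this gives $E\sum_tD(A_t,W)^2\le2(q+2)\kappa^8(K\ell)^{1/2}/g^2$.

Every $t$ with $\gamma_t(W)\ge g$ is retained. By Lemma 1(a) and Markov's inequality, at least $\ell/2$ times are retained outside an event of probability $2\psi(g)$. A second use of Markov's inequality finishes the proof. ∎

We next analyse Step 3 on a block of length $\ell$. Constants in $O(\cdot)$ depend only on $n$, $K$ and $g$. Work on the event $\{D(A,W)\le\varepsilon\}$, which is determined before the block, with $\varepsilon$ small. Rescale $W$ so that $A^{-1/2}WA^{-1/2}=I+\Delta$, where $\mathrm{tr}\,\Delta=0$ and $\|\Delta\|_F=O(\varepsilon)$.

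By Lemma 1(c), all times with $\gamma_t(W)\ge2g$ are retained, and all retained times have $\gamma_t(W)\ge g/2$. For $0<\theta<1$, the number $\ell'$ of retained times is therefore at least $(1-\theta)\ell$, outside an event of probability $\psi(2g)/\theta$.

At a retained time $\Lambda_t^\circ=\mathcal T_t\Delta$, so (S.2) gives
$$
E(H_t\mid\mathcal F_{t-1})=\Delta+O(\varepsilon^2).
$$
For uniform $e$ and traceless symmetric $P$, we have $\mathrm{var}(e^TPe)=2\|P\|_F^2/\{q(q+2)\}$. The density of $e_t$ relative to the uniform law is $1+O(\varepsilon)$. Thus
$$
E(\|H_t\|_F^2\mid\mathcal F_{t-1})\le v\{V_t(A)\}+O(\varepsilon)\le v\{V_t(W)\}+O(\varepsilon).
$$
The last step holds because $A^{1/2}W^{-1/2}$ is within $O(\varepsilon)$ of an orthogonal matrix, and $v$ is Lipschitz on $\{\gamma\ge g/2\}$.

Let $\Xi$ be the sum of $H_t-E(H_t\mid\mathcal F_{t-1})$ over retained times. Orthogonality of martingale differences and Lemma 1(a) give
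$$
E\|\Xi\|_F^2\le\ell\{\mathfrak c_g+O(\varepsilon)\},\qquad \mathfrak c_g=E[v(V)1\{\gamma(V)\ge g/2\}].
$$
Here $\mathfrak c_g$ is finite and at most $\mathfrak c$. This bound allows any dependence among the $X_t$. Since $\bar H=\Delta+\Xi/\ell'+O(\varepsilon^2)$, a Taylor expansion shows that the updated matrix $A^+$ satisfies
$$
D(A^+,W)\le\|\Xi\|_F/\ell'+O\{(\|\Xi\|_F/\ell')^2+\varepsilon^2\}.\tag{S.4}
$$

Apply Lemma 4 with $\varepsilon=J^{-1/6}$, for which its last term tends to zero. By (S.4), the first use of Step 3 reduces the error to $O_p(J^{-3/8})+O(J^{-1/3})$. This is at most $J^{-0.3}$ with probability tending to one, apart from the exceptional events already counted. In the second use, $\varepsilon^2=J^{-0.6}=o(J^{-1/2})$ and the block length is $J-o(J)$. All bounds are uniform in $(W,R)$, so
$$
\limsup_{J\to\infty}\mathfrak r_J(M)\le\frac{\mathfrak c_g}{(1-\theta)^2}+M\Big\{\delta_\kappa+2\psi(g)+\frac{2\psi(2g)}\theta\Big\}.\tag{S.5}
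$$

Letting $\kappa\to\infty$ and $g\to0$, and then $\theta\to0$, gives $\limsup_J\mathfrak r_J(M)\le\mathfrak c$. For Theorem 1(a), note that $\mathfrak p_J\{(M/J)^{1/2}\}\le\mathfrak r_J(M)/M$. Take $\theta=1/2$ in (S.5), divide by $M$, let $M\to\infty$, and then let $\kappa\to\infty$ and $g\to0$. ∎

### S3. Lower bounds in Theorems 1 and 2

For $d<\min(nK,J)$, consider the following reduced experiment. We observe $X\in\mathbb R^{nK\times d}$ with independent $N(0,I_n\otimes W)$ columns. Let $V$ be an orthonormal basis of the orthogonal complement of its column space. Given $X$, we also observe $J-d$ independent directions of $N\{0,\mathcal S_V(W)\}$ vectors.

**Lemma 5.** *For every bounded loss and every prior on $W$, the minimax risk under (C1) is at least the Bayes risk in the reduced experiment.*

*Proof.* We put a prior on $R$. Fix $H,\eta>0$. Independently for $t>d$, draw $b_t\sim N(0,e^{4H}I_d)$ and, independently of it, draw $\log s_t$ uniformly from $[-H,H]$. Set $y_t=\xi_t$ for $t\le d$, and
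$$
y_t=y_{t-d}+\eta(X_tb_t+s_t\xi_t),\qquad t>d.
$$
When $d=0$, set $y_t=s_t\xi_t$ and omit the limit in $\eta$ below. Every realization of $(b_t,s_t)_t$ defines a member of $\mathcal R_J(d)$.

The data are in one-to-one correspondence with $X=(y_1,\dots,y_d)$ and the vectors $z_t=(y_t-y_{t-d})/\eta$. After integrating out the prior, their density is $f_W(X)\prod_tf_W(z_t\mid X_t)$. The conditional density $f_W(z\mid X')$ is continuous in $X'$ and invariant under permutations of its columns.

For fixed $(X,z_{d+1},\dots,z_J)$, each $X_t$ tends to a column permutation of $X$ as $\eta\to0$. By Scheffé's lemma, the law converges in total variation to one under which, given $X$, the $z_t$ are independent copies of $z=Xb+s\xi$.

Write $z=Xa+\rho Ve$. With $X^+$ the Moore–Penrose inverse,
$$
a=b+sX^+\xi,\qquad \rho=s|V^T\xi|,\qquad e=V^T\xi/|V^T\xi| .
$$
Given $(X,\xi)$, the total variation distance between the laws of $(a,\log\rho)$ and $(b,\log s)$ is at most
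$$
e^{-H}|X^+\xi|+\big|\log|V^T\xi|\big|/(2H),
$$
which tends to zero as $H\to\infty$.

So the data can be simulated from the reduced experiment without knowing $W$: draw fresh $(b_t,s_t)$ and put $z_t=Xb_t+s_tVe_t$. For each $W$, the total variation error vanishes as $\eta\to0$ and then $H\to\infty$. Dominated convergence over the prior on $W$ completes the proof. ∎

*Proof of Theorem 1(b).* The classes increase with $d$, and extra time points can be ignored. So we may take $d=(n-1)K+1$ and $J>d$, which gives $q=K-1\ge1$.

Let $W$ be uniform on the ball $\mathcal B=\{\|W-I\|_F\le1/2\}$ of symmetric matrices. On $\mathcal B$, the density of $X$ is at most $3^{nKd/2}$ times its density at $W=3I/2$. It therefore suffices to bound the probability of $\{D(\hat W,W)\le\varepsilon\}$ when $X$ is independent of $W$.

Fix $X$. Since $q<K$, there is a symmetric $\Delta$ with $\|\Delta\|_F=1$ and $\mathcal S_V(\Delta)=0$. Such a $\Delta$ is neither positive nor negative definite. The law of the directions is constant along each line $W+\lambda\Delta$.

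Suppose $W$ and $W'=W+\lambda\Delta$ both lie in $\mathcal B$. The eigenvalues of $W^{-1/2}W'W^{-1/2}$ lie in $[1/3,3]$, with the smallest at most one and the largest at least one. One of them differs from one by at least $(2/3)|\lambda|K^{-1/2}$. Hence $D(W,W')\ge c|\lambda|K^{-1/2}$.

By the triangle inequality, for any value of $\hat W$, the points of such a line in $\mathcal B$ that are within $\varepsilon$ of $\hat W$ have total length at most $CK^{1/2}\varepsilon$. Fubini's theorem bounds the probability by a constant, depending only on $K$, times $\varepsilon$. Now apply Lemma 5. ∎

*Proof of the lower bound in Theorem 2.* Let $W=\exp(hJ^{-1/2})$, where $h\sim N(0,\tau^2I)$ on the space of traceless symmetric matrices. The inequality $\|\log(W^{-1/2}AW^{-1/2})\|_F\ge\|\log A-\log W\|_F$ (Bhatia, 2007, Theorem 6.1.4) gives
$$
J\,D(\hat W,W)^2\ge\|\hat h-h\|_F^2,\qquad \hat h=J^{1/2}(\log\hat W)^\circ .
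$$

In the reduced experiment, replacing the law of $X$ by its law at $W=I$ changes the Bayes risk by $o(1)$. Then $X$ is independent of $h$, and the column space of $V$ is uniform.

Given $X$, the directions are independent, with density $|\Lambda|^{-1/2}(e^T\Lambda^{-1}e)^{-q/2}$ relative to the uniform law, where $\Lambda=\mathcal S_V(W)$. The score at $W=I$ in direction $\Delta$ is $(q/2)\,e^T\mathcal T_V(\Delta)e$. Hence the Fisher information is
$$
\mathcal I=\frac q{2(q+2)}\,\mathcal T_V^*\mathcal T_V .
$$

This smooth model is locally asymptotically normal. The posterior of $h$ therefore approaches, in total variation, a normal law with covariance $(\mathcal I+\tau^{-2}I)^{-1}$ (Le Cam and Yang, 2000). By Anderson's lemma, the lower limit of the conditional Bayes risk is at least $E\min\{M,|(\mathcal I+\tau^{-2}I)^{-1/2}Z|^2\}$, with $Z$ standard normal.

Apply Fatou's lemma in $X$ and Lemma 5. Then let $\tau\to\infty$ and $M\to\infty$. By monotone convergence, the limit is $E\,\mathrm{tr}(\mathcal I^{-1})=\mathfrak c$. ∎

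### S4. Bounds on the constant in Theorem 2

Let $p=(K-1)(K+2)/2$ be the dimension of the domain of $\mathcal T_V$.

The quantity $\|\mathcal T_V\Delta\|_F$ is the norm of the projection of $I_n\otimes\Delta$ onto $\{VPV^T:P=P^T,\ \mathrm{tr}\,P=0\}$. The orthogonal group acts irreducibly on traceless symmetric matrices. The mean of this projection is therefore scalar, and comparing dimensions gives
$$
E\,\mathcal T_V^*\mathcal T_V=n\,\frac{(q-1)(q+2)}{(nK-1)(nK+2)}\,I .
$$
Jensen's inequality now gives (3.1). When $d=0$, $\mathcal T_V^*\mathcal T_V=nI$, so equality holds.

For the upper bound, let $d\ge1$, $m=\lfloor n/2\rfloor$ and $\mu=m(K-1)\ge4d+8$. Realize $V$ as a basis of the orthogonal complement of a standard Gaussian $nK\times d$ matrix $X$. Let $X'$ and $X''$ be the rows of $X$ for the first and second groups of $m$ subjects.

Fix a unit vector $u\in\mathbb R^K$ and put $U=I_m\otimes u$. Let $B$ be the minimum-norm solution of
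$$
B^TX'=0,\qquad B^TX''=I_d,\qquad B^TU=0,
$$
and put $T=BX'^TU$. The columns of
$$
f=\binom{U}{-T},\qquad \tilde f=\binom{T}{0},
$$
padded with zeros if $n$ is odd, are orthogonal to $X$. Let $P_u=(ff^T-\tilde f\tilde f^T)/m$. Its diagonal $K\times K$ blocks sum to $uu^T$, and
$$
\|P_u\|_F\le(m^{1/2}+2\|T^TT\|_F)/m .
$$

We have $T^TT=x^TSx$, where $x=X'^TU$ is a standard Gaussian $d\times m$ matrix and $S=B^TB$. The matrix $S$ is independent of $x$, and $S^{-1}$ is standard Wishart with $\nu=\mu-d$ degrees of freedom. The second-moment formula for the inverse Wishart law (von Rosen, 1988) gives
$$
E\,\mathrm{tr}S^2=\frac{d(\nu-1)}{(\nu-d)(\nu-d-1)(\nu-d-3)}\le\frac{8d}{\mu^2}.
$$
Therefore
$$
E\|T^TT\|_F^2=m\,E(\mathrm{tr}S)^2+m(m+1)E\,\mathrm{tr}S^2\le m(d+m+1)\frac{8d}{\mu^2}\le4m,
$$
and so $E\|P_u\|_F^2\le25/m$.

Take orthonormal $u,u'$ and put $\Delta=(uu^T-u'u'^T)/\sqrt2$. Then $(P_u-P_{u'})/\sqrt2=VPV^T$ for a traceless $P$ with $\mathcal T_V^*P=\Delta$. The least squared norm of a solution of this equation is $\langle\Delta,(\mathcal T_V^*\mathcal T_V)^{-1}\Delta\rangle$. The mean of the latter is thus at most $E\|P\|_F^2\le50/m$.

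Averaging over orthogonal conjugations of $\Delta$ gives $E\,\mathrm{tr}\{(\mathcal T_V^*\mathcal T_V)^{-1}\}\le50p/m$. Since $2(q+2)/q\le4$ and $n\le3m$, we obtain $\mathfrak c\le300\,\mathfrak c_0$. The case $d=0$ follows from equality in (3.1). ∎

### S5. Proof of Theorem 3

Formula (2.3) is equivariant under lower triangular changes of basis, and it is homogeneous in $A$. In analysing it we may therefore take $W=I$ and rescale $A$ freely. It is also unchanged when $X_{1t}$ and $X_{2t}$ are multiplied on the right by the same invertible matrix. So we may take these two matrices to be independent and standard Gaussian at each fixed $t$.

Consider a block of $\ell$ time points that uses $k\ge k_0$ variables. Put $\omega_t=k/(\bar\xi_{2t}^T\Pi_t\bar\xi_{2t})$. Call $t$ *regular* if the following hold:

(i) the least singular value of $Q_t$ is at least $k^{1/2}/2$;

(ii) the first $\min(2k,K)$ rows of $X_{1t}$ have spectral norm at most $3k^{1/2}$;

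(iii) $\omega_t\le32$.

The singular values of a standard Gaussian $a\times b$ matrix, $a\ge b$, lie in $[a^{1/2}-b^{1/2}-x,\ a^{1/2}+b^{1/2}+x]$ with probability at least $1-2e^{-x^2/2}$. For large $C_0$, conditions (i) and (ii) therefore fail with probability at most $Ce^{-ck}$.

If $\|A-I\|\le1/2$, then $\Pi_t$ has rank $k-2d\ge k/2$, and its nonzero eigenvalues lie in $[2/3,2]$. So, given $\mathcal F_{t-1}$, condition (iii) fails with probability at most $e^{-ck}$. In addition, $E(\omega_t\mid\mathcal F_{t-1})\ge1/2$ and $E(\omega_t^4\mid\mathcal F_{t-1})\le C$.

**Lemma 6.** *Put $s=\sum_tE(\omega_t\mid\mathcal F_{t-1})$. Fix a unit vector $u$, a number $x\ge1$ and $\varepsilon\le1/2$. Outside an event of probability $2e^{-x}$, the following holds. If $\|A-I\|\le\varepsilon$, all times in the block are regular, and $|X_{1t}^Tu|\le3k^{1/2}$ throughout the block, then*
$$
|u^T\hat Su/s-1|\le C_3\{(x/\ell)^{1/2}+x/\ell+\varepsilon^2/k+1/N\},
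$$
*where $C_3$ is an absolute constant.*

*Proof.* Let $b=B_tX_{1t}^Tu$. Suppose that $\|A-I\|\le\varepsilon$, that (i) holds, and that $|X_{1t}^Tu|\le3k^{1/2}$. These conditions are determined by $\mathcal F_{t-1}$. They give $\|B_t\|\le4k^{-1/2}$, and hence $|b|\le12$.

The contribution of time $t$ to $u^T\hat Su$ is
$$
w_t=\omega_t\{(u^T\xi_{1t}-b^T\bar\xi_{2t})^2-(b^T\bar\xi_{1t})^2\}.
$$
Since $\xi_{1t}$ and $\xi_{2t}$ are independent,
$$
E(w_t-\omega_t\mid\mathcal F_{t-1})=E[\omega_t\{(b^T\bar\xi_{2t})^2-|b|^2\}\mid\mathcal F_{t-1}].
$$

By Gaussian integration by parts, the right side equals $E\{b^T\nabla^2f(\xi)b\}$, where $f(\xi)=k/(\xi^T\Pi_t\xi)$ and $\xi$ is standard normal. To justify this, add a positive constant to the denominator and let it decrease to zero. Direct differentiation and the Cauchy–Schwarz inequality give
$$
|b^T\nabla^2f(\xi)b|\le10k\,b^T\Pi_tb/(\xi^T\Pi_t\xi)^2 .
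$$
The vector $Ab$ lies in the column space of $Q_t$, so $\Pi_tAb=0$. Consequently
$$
b^T\Pi_tb=b^T(I-A)\Pi_t(I-A)b\le2\varepsilon^2|b|^2 .
$$
It follows that $|E(w_t-\omega_t\mid\mathcal F_{t-1})|\le C\varepsilon^2/k$.

Replacing $w_t$ by $w_t1(\omega_t\le32)$ changes its conditional mean by at most $Ce^{-ck}\le C/N$. The truncated variable is conditionally sub-exponential, with norm bounded by an absolute constant. Centre it, and multiply it by the indicator of the conditions stated at the start of the proof. Bernstein's inequality for martingales (Wainwright, 2019, Theorem 2.19) bounds the resulting sum by $C\{(\ell x)^{1/2}+x\}$ with probability at least $1-2e^{-x}$. Finally, $s\ge\ell/2$. ∎

Put $C_4=6C_3$, and choose an integer $C_1\ge(5+2C_4^2)^2$. Define
$$
\varepsilon_j=C_4(k_j/\ell_j)^{1/2}\le C_4C_1^{-1/2}\le1/2 .
$$
Condition (C3) ensures that $k_0\le k_*$. It also ensures that $N$ exceeds any prescribed fixed power of $k_0/\delta$, once its constant is large enough. We show by induction that, after stage $j$, a multiple of $A$ is within $\varepsilon_j$ of $I$.

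*The first stage.* We bound $\psi$ for two subjects and $k=k_0$ variables. Form $B_t$ with $A=I$, and put $T=\bar X_{1t}B_t^T$. Under (i) and (ii), $\|T\|\le6$. The columns of
$$
f=\binom{I}{-T^T},\qquad\tilde f=\binom{T^T}{0}
$$
are orthogonal to the stacked lags, and
$$
f^T(I_2\otimes\Delta)f-\tilde f^T(I_2\otimes\Delta)\tilde f=\Delta .
$$
Hence $\|\Delta\|_F\le(1+2\|T\|^2)\|\mathcal S_V(\Delta)\|_F$, and so $\psi(1/73)\le Ce^{-ck_0}$.

Now apply Lemmas 3 and 4, with $k_0$ in place of $K$ and $\varepsilon=\varepsilon_0/2$. Since $\ell=\lfloor N/8\rfloor$ exceeds a sufficiently large power of $k_0/\delta$, the claim holds for $j=0$ with probability at least $1-\delta/2$. This stage uses at most $N/4$ time points.

*The inductive step.* At stage $j$, we have $k=k_{j-1}$ and $k_j\le2k$. So (ii) gives $|X_{1t}^Tu|\le3k^{1/2}$ for every unit vector $u$ supported on the first $k_j$ coordinates.

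Apply Lemma 6 with $x=4k_j$ to a $1/4$-net of these vectors, which can be chosen of size at most $9^{k_j}$. Suppose all times are regular. Then, outside an event of probability $e^{-k_j}$, the spectral error of the new block is at most
$$
2C_3\{2(k_j/\ell_j)^{1/2}+4k_j/\ell_j+\varepsilon_{j-1}^2+1/N\}.
$$
We have $\varepsilon_{j-1}^2\le2C_4^2k_j/\ell_j$ and $1/N\le k_j/\ell_j\le1/C_1$. The displayed bound is therefore at most
$$
2C_3(k_j/\ell_j)^{1/2}\{2+(5+2C_4^2)C_1^{-1/2}\}\le\varepsilon_j .
$$

Let $\mathcal E$ be the event that all stages succeed and that all times after the first stage are regular. Its complement has probability at most $\delta/2+CNe^{-ck_0}$, which is at most $\delta$ for large $C_0$.

*The final block.* The last index $j$ in Step 2 has $N/8<\ell_j\le N/4$. Hence $k_j=k_*$ and $\varepsilon_j^2/k_*\le C/N$, and at least $N/4$ time points remain.

If $k_*=K$, then (ii) bounds $|X_{1t}^Tu|$ for every unit vector $u$. Otherwise $k_*=\lfloor N/(8C_1)\rfloor$. For fixed $u$, $|X_{1t}^Tu|^2$ is a $\chi^2_d$ variable. So the required bound fails at some time with probability at most $Ne^{-ck_*}\le e^{-x}$, for $x\le N/C$. Lemma 6 now gives (3.2).

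For part (a), apply (3.2) with $x=4K$ to $W^{-1/2}$ times a $1/4$-net of the unit sphere. The additional failure probability is $3\cdot9^Ke^{-4K}\le\delta$. For part (b), take $x=\log(3K^2/\delta)$, and apply (3.2) to the standardized coordinate vectors and to their pairwise sums and differences. In both cases $N\ge nJ/3$. ∎

## References

Bhatia, R. (2007). *Positive Definite Matrices*. Princeton University Press.

Cai, T., W. Liu, and X. Luo (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association 106*, 594–607.

Cox, D. R. (1975). Partial likelihood. *Biometrika 62*, 269–276.

Franks, C., R. Oliveira, A. Ramachandran, and M. Walter (2026). Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. *The Annals of Statistics 54*, 93–119.

He, H. and G. Cheng (2026). Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488.

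Le Cam, L. and G. L. Yang (2000). *Asymptotics in Statistics: Some Basic Concepts* (2nd ed.). Springer.

Leng, C. and C. Y. Tang (2012). Sparse matrix graphical models. *Journal of the American Statistical Association 107*, 1187–1200.

Liang, C., W. Ma, and Y. Ma (in press). Adaptive block banding precision matrix estimation for multivariate longitudinal data. *Statistica Sinica*. doi:10.5705/ss.202023.0131.

Lyu, X., W. W. Sun, Z. Wang, H. Liu, J. Yang, and G. Cheng (2020). Tensor graphical model: Non-convex optimization and statistical inference. *IEEE Transactions on Pattern Analysis and Machine Intelligence 42*, 2024–2037.

Neyman, J. and E. L. Scott (1948). Consistent estimates based on partially consistent observations. *Econometrica 16*, 1–32.

Patterson, H. D. and R. Thompson (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika 58*, 545–554.

Sankar, A., D. A. Spielman, and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications 28*, 446–476.

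Soloveychik, I. and A. Wiesel (2014). Tyler's covariance matrix estimator in elliptical models with convex structure. *IEEE Transactions on Signal Processing 62*, 5251–5259.

Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika 74*, 579–589.

von Rosen, D. (1988). Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics 15*, 97–109.

Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.

Yu, G. and J. Bien (2017). Learning local dependence in ordered data. *Journal of Machine Learning Research 18*(42), 1–60.

Zhan, W. and M. Katzfuss (2026). Tensor covariance estimation via Kronecker-structured sparse inverse Cholesky. arXiv:2608.14887.

Zhou, S. (2014). Gemini: Graph estimation with matrix variate normal instances. *The Annals of Statistics 42*, 532–562.

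Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In *Proceedings of the 20th International Conference on Machine Learning*, 928–936.
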